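\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheoremstyle{slanted}{4mm}{4mm}{\slshape}{\parindent}{\bfseries}{.}{.5em}{}
\theoremstyle{slanted}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\W{{\mathcal W}}
\def\ep{\varepsilon}

\begin{document}

\title{THE LOSS UNDER TENSORIZATION IN TRANSPORT INEQUALITIES
WITH R\'ENYI DIVERGENCE POWERS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far transport inequalities with the R\'enyi divergence power of order
$\alpha>1$ can be improved on product spaces by tensorization. An example shows that,
in general, the divergence must be multiplied by at least $\Gamma(\alpha+1)$.
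For non-negative continuous costs vanishing on the diagonal of a Polish space, any larger
factor suffices up to a dimension-free additive constant, and the factor
$3\,\Gamma(\alpha+1)$ suffices without it. For the $\chi^2$-distance, the best factor
in this class of costs is exactly $2$.
\end{abstract}

\maketitle
\markboth{The loss under tensorization}{The loss under tensorization}

Contents:

\vskip2mm
1. Introduction

2. The tensorization constant

3. Kantorovich distances on product spaces

4. The example. Proof of Theorem 2.1

5. Poisson clouds

6. Replacing the costs by clouds

7. A general bound on product spaces

8. Proof of Theorems 2.2--2.3 (the case $\alpha \geq 2$)

9. Proof of Theorems 2.2--2.3 (the case $1 < \alpha < 2$)

10. Three-point measures. Proof of Theorem 3.2

\section{{\bf Introduction}}

\noindent
Given probability measures $\mu$ and $\nu$ on a complete separable metric space $(E,\rho)$,
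the R\'enyi divergence power (Tsallis distance) of order $\alpha>1$ is
$$
T_\alpha(\nu||\mu) = \frac{1}{\alpha-1}\,\Big[\int f^\alpha\,d\mu - 1\Big],
\qquad f = \frac{d\nu}{d\mu},
$$
with the value $\infty$ if the density does not exist. It is the $\chi^2$-distance for
$\alpha=2$, and its limit case $\alpha = 1$ is the Kullback-Leibler distance $D(\nu||\mu)$.

Continuing the work of Bobkov and Ding \cite{B-Di}, Bobkov and Duggal \cite{B-Du} extended
the weighted Pinsker-type inequalities of Bolley and Villani \cite{B-V} from $D$ to $T_\alpha$.
For the Kantorovich distance of order $p \geq 1$, their Corollary 3.2 gives
\begin{equation}\label{BD}
W_p(\nu,\mu)^{2p} \leq K\,T_\alpha(\nu||\mu) \quad \text{for all } \nu,
\end{equation}
where $K$ is a multiple, depending on $\alpha$ and $p$, of
\begin{equation}\label{moment}
\Big(\int \rho(x,x_0)^{pr}\,d\mu(x)\Big)^{2/r}, \qquad
r = \max\Big\{2,\frac{2}{\alpha-1}\Big\}.
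\end{equation}
For the $n$-th power of a non-degenerate measure, with the $\ell^p$-metric on $E^n$,
the quantity \eqref{moment} grows like $n^2$.

The moment bounds of \cite{B-V} have the same drawback, but for $D$ there is a remedy.
By the argument of Marton \cite{Mar} and Talagrand \cite{T2}, transport-entropy inequalities
pass to products with no loss, for any cost (cf.\ \cite{G-L}). In particular, the constant $K$
in the entropic version of \eqref{BD} becomes $nK$. We ask to what extent the inequalities
with $T_\alpha$ admit the same improvement.

Marton's argument does not carry over. If $\nu$ is a measure on a product of two spaces
whose first marginal $\nu_1$ has density $f_1$, and $\nu_x$ are its conditional measures, then
$$
T_\alpha(\nu||\mu_1 \otimes \mu_2) = T_\alpha(\nu_1||\mu_1) +
\int f_1(x)^\alpha\,T_\alpha(\nu_x||\mu_2)\,d\mu_1(x).
$$
Coupling the coordinates one after another produces the weight $f_1$ instead of $f_1^\alpha$,
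and the ratio of the two is unbounded where $f_1$ is small.

This difficulty was pointed out by Jourdain \cite{J}, who tensorized the inequality
$W_2^2 \leq K\chi^2$ on Euclidean spaces with a loss depending on the dimensions.
On weighted Riemannian manifolds, that particular inequality is now known to be equivalent
to the Poincar\'e inequality, and the constants of Liu \cite{Liu} give its tensorization
with the factor $2$. This route is tied to the quadratic cost. For general divergences,
Lacker \cite{La} based tensorization on a one-sided chain rule, and observed that very few
divergences have one. For orders $\alpha<1$, Esposito, Vandenbroucque and Gastpar \cite{E-V-G}
showed that Marton's inequality has no dimension-free analog.

For every $\alpha>1$ and for general continuous costs, we show that a loss cannot be avoided,
that it does not depend on the dimension, and that it is governed by $\Gamma(\alpha+1)$.

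\section{{\bf The Tensorization Constant}}

\noindent
All spaces below are complete separable metric spaces with their Borel $\sigma$-algebras.
By a {\it cost} on $E$ we mean a continuous function $c \geq 0$ on $E \times E$, not necessarily
symmetric, such that $c(x,x)=0$. Put
$$
\W_c(\nu,\mu) = \inf_\pi \int\!\!\int c(x,y)\,d\pi(x,y),
$$
where $\pi$ has first marginal $\nu$ and second marginal $\mu$. Thus, $\W_c = W_p^p$ for $c = \rho^p$.

Suppose that spaces $E_1,\dots,E_n$ carry probability measures $\mu_i$ and costs $c_i$ such that,
with some constants $\delta_i \geq 0$,
\begin{equation}\label{hyp}
\W_{c_i}(\nu,\mu_i) \leq T_\alpha(\nu||\mu_i) + \delta_i
\quad \text{for all probability measures $\nu$ on $E_i$}.
\end{equation}
The constants $\delta_i$ allow us to include non-linear relations such as \eqref{BD}.
On the product $E = E_1 \times \dots \times E_n$, set
$$
\mu = \mu_1 \otimes \dots \otimes \mu_n, \qquad
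c(x,y) = \sum_{i=1}^n c_i(x_i,y_i), \qquad \delta = \sum_{i=1}^n \delta_i,
$$
and consider the inequality
\begin{equation}\label{concl}
\W_c(\nu,\mu) \leq C\,T_\alpha(\nu||\mu) + \delta + A
\quad \text{for all probability measures $\nu$ on $E$}.
\end{equation}
In the entropic case, \eqref{hyp} implies \eqref{concl} with $C=1$ and $A=0$.
Our first result limits what can be expected for $\alpha>1$.

\begin{theorem}
Let $\alpha>1$, $0 < C < \Gamma(\alpha+1)$ and $A \geq 0$. There exist $n$ and identical compact
factors $(E_i,\mu_i,c_i)$ which satisfy \eqref{hyp} with $\delta_i=0$, and for which \eqref{concl} fails.

If $\delta_i>0$ is permitted, the factors may be taken to be finite metric spaces with
$c_i = \rho^p$ for some $p \geq 1$.
\end{theorem}

The threshold $\Gamma(\alpha+1)$ is exact.

\begin{theorem}
Let $\alpha>1$ and $C > \Gamma(\alpha+1)$. Then \eqref{hyp} implies \eqref{concl} with
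a constant $A$ which depends on $\alpha$ and $C$ only.
\end{theorem}

For measures $\nu$ close to $\mu$, one would like to have $A=0$. Let $C_\alpha$ be the least $C$
such that \eqref{hyp} implies \eqref{concl} with $A=0$, for all $n$ and all $E_i,\mu_i,c_i,\delta_i$.

\begin{theorem}
For every $\alpha>1$,
\begin{equation}\label{two}
\Gamma(\alpha+1) \leq C_\alpha \leq 3\,\Gamma(\alpha+1).
\end{equation}
Moreover, $C_2 = 2$, and $C_\alpha \rightarrow 1$ as $\alpha \rightarrow 1$.
\end{theorem}

We do not know whether $C_\alpha = \Gamma(\alpha+1)$ for $\alpha \neq 2$.

The upper bounds use no chain rule. In the dual form of the problem, we replace each cost $c_i$
by a random one, built from a Poisson process and from $\mu_i$ alone. For the product of
these random costs, an explicit estimate is available.

\section{{\bf Kantorovich Distances on Product Spaces}}

\noindent
We return to \eqref{BD}. Equip the product of metric spaces $(E_i,\rho_i)$ with the metric
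$\rho = (\sum_i \rho_i^p)^{1/p}$.

\begin{corollary}
Let $\alpha>1$ and $p \geq 1$. If each $\mu_i$ satisfies \eqref{BD} with a constant $K_i>0$,
then the product measure satisfies
$$
W_p(\nu,\mu)^{2p} \leq C_\alpha\,(K_1 + \dots + K_n)\,T_\alpha(\nu||\mu).
$$
\end{corollary}

Indeed, $\lambda\sqrt{K_i T} \leq T + \lambda^2 K_i/4$ for all $\lambda>0$ and $T \geq 0$.
Hence \eqref{hyp} holds with $c_i = \lambda\rho_i^p$ and $\delta_i = \lambda^2 K_i/4$.
Theorem 2.3 gives $\lambda W_p^p \leq C_\alpha T_\alpha + \frac{\lambda^2}{4}\sum_i K_i$, and
one optimizes over $\lambda$.

So, for the powers of a measure with finite moment \eqref{moment}, the order $n^2$ improves to $n$.
In general it cannot be lowered further. If $\mu$ is uniform on $\{0,1\}^n$ and $\nu$ is the product of
Bernoulli laws with mean $\frac12(1 + n^{-1/2})$, then $W_p^{2p} = n/4$, while $T_\alpha$ stays bounded.

The factor in front of $n$ cannot be made absolute either. Let $\tau_\alpha$ be the least number
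such that, for all $n$, all $p \geq 1$ and all spaces, \eqref{BD} for $\mu$ with constant $K$ implies
\eqref{BD} for $\mu^{\otimes n}$ with constant $\tau_\alpha\, nK$.

\begin{theorem}
For all sufficiently large $\alpha$,
$$
\Big(\frac{\alpha}{30\,\log\alpha}\Big)^\alpha \leq \tau_\alpha \leq 3\,\Gamma(\alpha+1).
$$
In particular, $\log\tau_\alpha \sim \alpha\log\alpha$ as $\alpha \rightarrow \infty$.
\end{theorem}

The lower bound comes from measures on three points of the real line, with $p$ and $n$
depending on $\alpha$.

\section{{\bf The Example. Proof of Theorem 2.1}}

\noindent
From now on we write
$$
a = \alpha-1, \qquad q = \frac{1}{a}, \qquad \beta = \frac{\alpha}{\alpha-1}, \qquad
\psi(s) = \frac{s^\alpha - 1 - \alpha(s-1)}{a} \quad (s \geq 0).
$$
Then $T_\alpha(\nu||\mu) = \int \psi(f)\,d\mu$, and
$$
\psi \geq 0, \qquad \psi(0)=1, \qquad \psi'(s) = \beta\,(s^a-1), \qquad \psi''(s) = \alpha s^{a-1}.
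$$
The normalized restriction $\mu_B$ of $\mu$ to a set $B$ has
$T_\alpha(\mu_B||\mu) = \frac1a\,(\mu(B)^{-a}-1)$.

We choose a cost which charges only for mass leaving one small atom, and we test the product
on the event that some coordinate falls in this atom. Sets of this type are familiar from the
isoperimetric problem for the uniform distance on products, cf.\ \cite{B-H}.

\vskip3mm
{\bf One factor.} Let $E_0 = \{-1\} \cup [0,1]$ and $0<b<1$. The measure $\mu_0$ has mass $b$ at $-1$
and constant density $1-b$ on $[0,1]$. Introduce the increasing function
$$
h(y) = \psi'\Big(1 + \frac{1-b}{b}\,y\Big), \qquad 0 \leq y \leq 1.
$$
Put $c_0(-1,y) = h(y)$ for $y \in [0,1]$, and $c_0 = 0$ for all other pairs.

Let $\nu$ have mass $s$ at $-1$. If $s \leq b$, this mass can stay in place, so
$\W_{c_0}(\nu,\mu_0) = 0$. If $s>b$, we use the excess $s-b$ to fill the interval
$[0,\frac{s-b}{1-b}]$, and all other moves are free. Hence
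\begin{equation}\label{one}
\W_{c_0}(\nu,\mu_0) \leq (1-b)\int_0^{\frac{s-b}{1-b}} h(y)\,dy = b\,\psi\Big(\frac sb\Big)
\leq T_\alpha(\nu||\mu_0).
\end{equation}
Thus, \eqref{hyp} holds with $\delta_i=0$.

\vskip3mm
{\bf The product.} Fix $n$, put $\mu = \mu_0^{\otimes n}$, and let $\nu = \mu_B$, where
$B = \{x: x_i = -1 \text{ for some } i\}$. Since $\mu(B) \sim nb$ as $b \rightarrow 0$,
\begin{equation}\label{exT}
b^a\,T_\alpha(\nu||\mu) \rightarrow \frac{1}{a\,n^a}.
\end{equation}

Let $(X,Y)$ be any coupling of $\nu$ and $\mu$. With probability $(1-b)^n$, all coordinates of $Y$
lie in $[0,1]$. Conditionally on this event, they are independent and uniform, and
$c(X,Y) \geq h(\min_i Y_i)$ because $X \in B$. In addition, $b^a h(y) \rightarrow \beta y^a$
uniformly on $[0,1]$. Therefore,
\begin{equation}\label{exW}
\liminf_{b \rightarrow 0}\ b^a\,\W_c(\nu,\mu) \geq \beta\int_0^1 y^a\,n(1-y)^{n-1}\,dy
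= \beta n\,\frac{\Gamma(\alpha)\,\Gamma(n)}{\Gamma(n+\alpha)}.
\end{equation}
The ratio of the right-hand sides of \eqref{exW} and \eqref{exT} is
$$
\Gamma(\alpha+1)\,\frac{n^\alpha\,\Gamma(n)}{\Gamma(n+\alpha)}.
$$
It equals $2^\alpha/(\alpha+1)>1$ already for $n=2$, and it tends to $\Gamma(\alpha+1)$ as
$n \rightarrow \infty$. Choose $n$ for which it exceeds $C$. Since $b^a A \rightarrow 0$,
the inequality \eqref{concl} fails for small $b$.

\vskip3mm
{\bf Metric costs.} Take $b = 1/N$ and replace $[0,1]$ by the grid $\{0,\frac1N,\dots,\frac{N-1}{N}\}$,
with mass $(1-b)/N$ at each point. Let $c_0(-1,y) = c_0(y,-1) = 1+h(y)$ for $y$ in the grid, and let
$c_0=1$ between distinct points of the grid. If $2^p \geq 2+h(1)$, all off-diagonal values of
$\rho = c_0^{1/p}$ lie in $[1,2]$, so that $\rho$ is a metric.

Use the same plan as before, filling the grid from the left. The term $1$ in the cost contributes at most $1$.
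The term $h$ contributes at most the integral in \eqref{one} for the mass leaving $-1$, and at most
$b\,h(1)$ for the mass arriving there. Hence \eqref{hyp} holds with $\delta_i = 1 + b\,h(1) = o(b^{-a})$.
The relations \eqref{exT}--\eqref{exW} are unchanged as $N \rightarrow \infty$, and $b^a\delta \rightarrow 0$.
So \eqref{concl} fails again.
\qed

\section{{\bf Poisson Clouds}}

\noindent
Fix a parameter $L>0$. Given a probability space $(E,\mu)$, take three independent objects: a sequence
$X_0,X_1,\dots$ of independent points with law $\mu$; the arrival times $S_1<S_2<\dots$ of a Poisson
process of rate one; and a random variable $\Theta$ with the standard Gamma distribution of shape $L+1$. Put
$$
\xi_0 = 0, \qquad \xi_j = S_j/\Theta \quad (j \geq 1).
$$
We call $(X_j,\xi_j)_{j \geq 0}$ a {\it cloud} over $\mu$. The pairs $(X_j,S_j)_{j \geq 1}$ form a Poisson
process with intensity $\mu \otimes ds$. Hence, for any bounded measurable $H \geq 0$,
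\begin{equation}\label{void}
\P\big\{\xi_j \geq H(X_j) \text{ for all } j \geq 1\big\} = \E\,e^{-\Theta\int H d\mu}
= \Big(1 + \int H\,d\mu\Big)^{-L-1}.
\end{equation}

For a product measure $\mu$, we take independent clouds $(X_{i,j},\xi_{i,j})_{j \geq 0}$ over the factors $\mu_i$.
For a multi-index $J = (j_1,\dots,j_n)$, write $X_J = (X_{1,j_1},\dots,X_{n,j_n})$. The next
inequality is the source of the dimension-free bounds. Its induction step is the usual one from
Maurey \cite{Mau} and Talagrand \cite{T1}.

\begin{lemma}
For any bounded measurable function $g \geq 1$ on the product space, the random variable
$$
G = \sup_J\, \frac{g(X_J)}{(1+\xi_{1,j_1}) \cdots (1+\xi_{n,j_n})}
$$
satisfies $\E\,G^{-L} \leq (\int g\,d\mu)^{-L}$.
\end{lemma}

{\bf Proof.} Let $n=1$ and $I(s) = \int \max(g,s)\,d\mu$. This function is Lipschitz, with
$I'(s) = \mu\{g \leq s\}$ a.e. By \eqref{void} with $H = (g/s-1)_+$,
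$$
\P\{G \leq s\} = \mu\{g \leq s\}\,\big(I(s)/s\big)^{-L-1}, \qquad s>0,
$$
where the first factor accounts for $j=0$. Consequently,
$$
\E\,G^{-L} = L\int_0^\infty s^{-L-1}\,\P\{G \leq s\}\,ds
= L\int_0^\infty I'(s)\,I(s)^{-L-1}\,ds = I(0)^{-L},
$$
which is the claim, with equality.

For $n \geq 2$, condition on the clouds with numbers $2,\dots,n$ and apply this identity to
$$
g_1(x) = \sup_{j_2,\dots,j_n} \frac{g(x,X_{2,j_2},\dots,X_{n,j_n})}{(1+\xi_{2,j_2}) \cdots (1+\xi_{n,j_n})}
\geq 1.
$$
The conditional expectation of $G^{-L}$ equals $(\int g_1\,d\mu_1)^{-L}$. Moving the integral inside
the supremum gives $\int g_1\,d\mu_1 \geq \bar G$, where $\bar G$ is defined like $G$ for the function
$\int g\,d\mu_1$ of $n-1$ variables. Hence $\E\,G^{-L} \leq \E\,\bar G^{-L}$, and induction applies.
\qed

\section{{\bf Replacing the Costs by Clouds}}

\noindent
For a bounded measurable function $v$ on a probability space $(E,\mu)$, put
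$$
\Lambda_\mu(v) = \sup_\nu \Big[\int v\,d\nu - T_\alpha(\nu||\mu)\Big].
$$
As in \cite{B-Di} and \cite[Lemma 5.1]{B-Du}, the supremum is attained at the density
\begin{equation}\label{max}
f = \Big(\frac{v-\lambda}{\beta}\Big)_+^q,
\end{equation}
with $\lambda$ chosen so that $\int f\,d\mu=1$. For bounded $v$ this is immediate: such a $\lambda$ exists by
continuity, and $s = f(x)$ maximizes $s\,(v(x)-\lambda) - s^\alpha/a$ over $s \geq 0$.

We will bound $\Lambda_\mu(v)$ from below by the expected supremum of a random perturbation of $v$.
Comparison of these two kinds of functionals is a known theme in the theory of discrete choice,
cf.\ \cite{H-S}.

Let $L>a$, let $F:[0,\infty) \rightarrow [1,\infty)$ be an increasing bijection, and put
$$
\kappa(y) = F^{-1}(1+y), \qquad y \geq 0.
$$
We call the pair $(L,F)$ {\it admissible} if $\kappa(y) = O(y^a)$ as $y \rightarrow \infty$, and
the following two conditions hold.

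\vskip2mm
(i) The function $\log F$ is concave. In particular, $F(r+s) \leq F(r)F(s)$.

\vskip1mm
(ii) For any bounded random variable $R \geq 0$ and any $z \in (0,1]$,
$$
\E\,\Big(z^a + \frac R\beta\Big)^q = 1 \quad \Longrightarrow \quad \E\,F(R) \leq z^{-\frac{1}{L+1}}.
$$

\vskip1mm
\noindent
Such pairs will be exhibited in Sections 8--9. Until then, an admissible pair is fixed.

\begin{lemma}
Let $v$ be bounded and measurable, and let $(X_j,\xi_j)$ be a cloud over $\mu$. Then
$U = \sup_{j \geq 0}\,[v(X_j) - \kappa(\xi_j)]$ satisfies $\E\,U \leq \Lambda_\mu(v)$.
\end{lemma}

{\bf Proof.} By \eqref{void} with $H = F((v-t)_+)-1$,
\begin{equation}\label{lawU}
\P\{U \leq t\} = \mu\{v \leq t\}\,\Big(\int F\big((v-t)_+\big)\,d\mu\Big)^{-L-1}, \qquad t \in \R.
\end{equation}

Put $v_t = \max(v,t)$ and $\ell(t) = \Lambda_\mu(v_t)$, which is a Lipschitz function of $t$.
Fix $t$, and let $f$ and $\lambda$ correspond to $v_t$ in \eqref{max}. With
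$z = (\frac{t-\lambda}{\beta})_+^q$, we have $f \geq z$ everywhere, so that $z \leq 1$, and $f=z$ on the
set $\{v \leq t\}$. Since $v_t - v_{t-\ep} \leq \ep\,1_{\{v \leq t\}}$ for $\ep>0$, using $f$ in the
definition of $\ell(t-\ep)$ yields
$$
\ell(t) - \ell(t-\ep) \leq \ep z\,\mu\{v \leq t\}.
$$
If $z>0$, then $f = (z^a + (v-t)_+/\beta)^q$. Condition (ii) with $R = (v-t)_+$ then shows that $z$ does
not exceed the last factor in \eqref{lawU}. This is also true for $z=0$. Thus,
$\ell'(t) \leq \P\{U \leq t\}$ a.e.

Finally, $U$ takes values between $t_0 = \inf v$ and $t_1 = \sup v$, so
$$
t_1 - \Lambda_\mu(v) = \ell(t_1) - \ell(t_0) \leq \int_{t_0}^{t_1} \P\{U \leq t\}\,dt = t_1 - \E\,U.
$$
\qed

\vskip3mm
For a bounded continuous function $v$ on the product space, define
$$
Qv(y) = \sup_x\,[v(x) - c(x,y)], \qquad
V = \sup_J \Big[v(X_J) - \sum_{i=1}^n \kappa(\xi_{i,j_i})\Big].
$$
We pass from one to the other by Lindeberg's method of successive replacements.

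\begin{lemma}
Under \eqref{hyp}, we have $\E\,V \leq \int Qv\,d\mu + \delta$.
\end{lemma}

{\bf Proof.} Let $Y = (Y_1,\dots,Y_n)$ have law $\mu$ and be independent of the clouds. For $0 \leq k \leq n$,
let $V_k$ be the supremum of
$$
v(X_{1,j_1},\dots,X_{k,j_k},x_{k+1},\dots,x_n) - \sum_{i \leq k} \kappa(\xi_{i,j_i}) - \sum_{i>k} c_i(x_i,Y_i)
$$
over $j_1,\dots,j_k$ and $x_{k+1},\dots,x_n$. By continuity, the $x_i$ may be restricted to countable dense sets,
so $V_k$ is measurable. Clearly, $V_0 = Qv(Y)$ and $V_n = V$.

Given $k \geq 1$, condition on the clouds with $i<k$ and on the $Y_i$ with $i>k$. Let $w(x)$ be the above supremum
when the $k$-th argument of $v$ is frozen at $x \in E_k$ and the $k$-th penalty is omitted. The function $w$ is
lower semi-continuous. It is also bounded, since every other coordinate offers a choice with zero penalty. We have
$$
V_{k-1} = \sup_x\,[w(x) - c_k(x,Y_k)], \qquad V_k = \sup_j\,[w(X_{k,j}) - \kappa(\xi_{k,j})].
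$$
Let $\E'$ denote the conditional expectation. For any probability measure $\nu$ on $E_k$, integration with respect
to couplings of $\nu$ and $\mu_k$ gives
$$
\E'\,V_{k-1} \geq \int w\,d\nu - \W_{c_k}(\nu,\mu_k) \geq \int w\,d\nu - T_\alpha(\nu||\mu_k) - \delta_k.
$$
Hence, by Lemma 6.1, $\E'\,V_{k-1} \geq \Lambda_{\mu_k}(w) - \delta_k \geq \E'\,V_k - \delta_k$.
Take expectations and sum over $k$.
\qed

\section{{\bf A General Bound on Product Spaces}}

\noindent
Let $\Xi \geq 0$ be a random variable with $\P\{\Xi>y\} = (1+y)^{-L}$, independent of the clouds. Its moments are
\begin{equation}\label{Xi}
\E\,\Xi^s = \frac{\Gamma(s+1)\,\Gamma(L-s)}{\Gamma(L)}, \qquad 0<s<L.
\end{equation}

\begin{proposition}
Assume \eqref{hyp}, let $(L,F)$ be admissible, and put $\varphi(s) = s\,\E\,\kappa(s\,\Xi)$. For any probability
measure $\nu$ on the product space with density $f \in L^\alpha(\mu)$,
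\begin{equation}\label{gen}
\W_c(\nu,\mu) \leq \int \varphi(f)\,d\mu - \varphi(1) + \delta.
\end{equation}
\end{proposition}

{\bf Proof.} The right-hand side is finite, since $\kappa(y) = O(y^a)$ and $L>a$.
Let $v$ be bounded and continuous, fix $t \in \R$, and put $g = F((v-t)_+)$. For every $J$,
$$
(v(X_J)-t)_+ \leq (V-t)_+ + \sum_{i=1}^n \kappa(\xi_{i,j_i}).
$$
By (i), this gives $g(X_J) \leq F((V-t)_+)\prod_i (1+\xi_{i,j_i})$. In the notation of Lemma 5.1,
we thus have $G \leq F((V-t)_+)$, and therefore
\begin{equation}\label{dom}
\P\{V - \kappa(\Xi) \leq t\} = \E\,F\big((V-t)_+\big)^{-L} \leq \Big(\int F\big((v-t)_+\big)\,d\mu\Big)^{-L}.
\end{equation}

Now take a single Poisson process $(X_j',S_j')_{j \geq 1}$ on $E \times (0,\infty)$ with intensity
$\mu \otimes ds$, and an independent Gamma variable $\Theta'$ of shape $L$. By the computation in \eqref{void},
the right-hand side of \eqref{dom} is the distribution function of
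$$
V' = \sup_{j \geq 1}\,\big[v(X_j') - \kappa(S_j'/\Theta')\big].
$$
Hence $\E\,V - \varphi(1) \geq \E\,V'$.

To estimate $V'$, we select one point by the rule known as the Poisson functional representation \cite{L-E}.
By the mapping theorem (cf.\ \cite{K}), the points $(X_j',S_j'/f(X_j'))$ with $f(X_j')>0$ form a Poisson process with
intensity $\nu \otimes ds$. Let $(X,Z)$ be its point with the least second coordinate. Then $X$ has law $\nu$,
$Z$ is standard exponential, and $X,Z,\Theta'$ are independent. Since
$V' \geq v(X) - \kappa(f(X)Z/\Theta')$ and $Z/\Theta'$ is distributed as $\Xi$,
$$
\E\,V' \geq \int v\,d\nu - \int \varphi(f)\,d\mu.
$$
Together with Lemma 6.2, the last two bounds give
$$
\int v\,d\nu - \int Qv\,d\mu \leq \int \varphi(f)\,d\mu - \varphi(1) + \delta.
$$
By the Kantorovich duality (\cite{V}, Theorem 1.3), the supremum of the left-hand side over all bounded
continuous $v$ is $\W_c(\nu,\mu)$.
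\qed

\vskip3mm
The lower bound in \eqref{two} is contained in Theorem 2.1. For the upper bounds we may assume that
$f \in L^\alpha(\mu)$, and it remains to choose admissible pairs. In checking (ii), we will use the inequality
\begin{equation}\label{elem}
1 + \frac{1-u}{L+1} \leq e^{\frac{1-u}{L+1}} \leq u^{-\frac{1}{L+1}}, \qquad 0<u \leq 1.
\end{equation}

\section{{\bf Proof of Theorems 2.2--2.3 (the Case $\alpha \geq 2$)}}

\noindent
Here $a \geq 1$ and $q \leq 1$. For $L>a$, take
$$
F(r) = 1 + \frac{(1+r/\beta)^q-1}{L+1}.
$$
Then $\kappa(y) = \kappa_0((L+1)y)$, where $\kappa_0(y) = \beta\,((1+y)^a-1)$. The function $F$ is concave,
so (i) holds. By the concavity of the $q$-th power,
$$
(1+R/\beta)^q - 1 \leq (z^a + R/\beta)^q - z.
$$
Under the assumption in (ii), it follows that $\E\,F(R) \leq 1 + \frac{1-z}{L+1}$, and \eqref{elem} shows that
the pair is admissible.

As $L \rightarrow \infty$, the variables $(L+1)\,\Xi$ converge in law to a standard exponential variable $Z$.
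By \eqref{Xi}, their moments of order $2a$ stay bounded. Hence the functions $\varphi$ converge pointwise and are
dominated by a multiple of $s+s^\alpha$. In the limit, \eqref{gen} holds with
$$
\varphi(s) = s\,\E\,\kappa_0(sZ).
$$

\vskip2mm
{\bf Proof of Theorem 2.2.} For any $\ep>0$, we have $\kappa_0(y) \leq (1+\ep)\,\beta y^a + A'$ with
$A' = A'(\alpha,\ep)$. Since $\E\,Z^a = \Gamma(\alpha)$ and $\int f^\alpha d\mu = aT_\alpha+1$,
$$
\int \varphi(f)\,d\mu \leq (1+\ep)\,\Gamma(\alpha+1)\,T_\alpha + (1+\ep)\,\beta\,\Gamma(\alpha) + A'.
$$
\qed

\vskip2mm
{\bf Proof of Theorem 2.3.} Integration by parts gives $\varphi(s) = \E\int_0^{sZ}\kappa_0(y)\,dy$. Therefore the ratio
$$
\frac{\varphi''(s)}{\psi''(s)} = \E\,Z^2\Big(\frac1s + Z\Big)^{a-1}
$$
is non-increasing in $s>0$. Put
$$
\gamma = \varphi'(1) - \varphi(1) = \E\,Z\kappa_0'(Z) = \alpha\,\E\,Z(1+Z)^{a-1},
$$
and consider
$$
\Delta(s) = \gamma\,\psi(s) - \big[\varphi(s) - \varphi(1) - \varphi'(1)(s-1)\big].
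$$
We have $\Delta(0) = \Delta(1) = \Delta'(1) = 0$, so that $\int_0^1 s\,\Delta''(s)\,ds = 0$. Since $\Delta''/\psi''$
is non-decreasing, there is $s_0 \in [0,1]$ such that $\Delta$ is concave on $[0,s_0]$ and convex on $[s_0,\infty)$.
On the second interval $\Delta \geq 0$, because $\Delta(1) = \Delta'(1) = 0$. Then $\Delta \geq 0$ at both ends
of the first interval, and hence on all of it.

Integrating $\Delta(f) \geq 0$, we get $\int \varphi(f)\,d\mu - \varphi(1) \leq \gamma\,T_\alpha$, that is,
$C_\alpha \leq \gamma$. If $\alpha=2$, then $\gamma = 2 = \Gamma(3)$, which proves that $C_2=2$. In general,
$$
\gamma \leq \alpha\,\E\,(1+Z)^a = \alpha e\int_1^\infty y^a e^{-y}\,dy \leq e\,\Gamma(\alpha+1).
$$
\qed

\section{{\bf Proof of Theorems 2.2--2.3 (the Case $1 < \alpha < 2$)}}

\noindent
Now $a<1$ and $q>1$. With $\eta = R/\beta$, the assumption in (ii) reads $\|z^a+\eta\|_q = 1$. It implies that
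\begin{equation}\label{eta}
\|L+1+\eta\|_q \leq L+2-z^a, \qquad \E\,\eta^q \leq 1-z, \qquad \E\,\eta \leq 1-z.
\end{equation}
The first bound follows from the triangle inequality, the second from $(z^a+\eta)^q \geq z+\eta^q$, and the third
from $z + \E\,\eta \leq z^a + \E\,\eta \leq 1$.

\vskip3mm
{\bf Proof of Theorem 2.3.} For $L>a$, take
$$
F(r) = \Big(1 + \frac{r}{\beta\,(L+1)}\Big)^q, \qquad \kappa(y) = \beta\,(L+1)\,\big((1+y)^a-1\big).
$$
Condition (i) is clear. By \eqref{eta}, and by \eqref{elem} with $u = z^a$,
$$
\E\,F(R) \leq \Big(1 + \frac{1-z^a}{L+1}\Big)^q \leq z^{-\frac{1}{L+1}},
$$
so the pair is admissible.

The function $y^\alpha - y(1+y)^a$ is convex on $[0,\infty)$. Indeed, its second derivative is
$$
a\,y^{a-1}\,\big[1+a - u^{1-a}\,(2-(1-a)u)\big], \qquad u = \frac{y}{1+y},
$$
and $u^{1-a}(2-(1-a)u)$ increases on $[0,1]$ up to the value $1+a$. Jensen's inequality, applied to
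$y = \xi f$ with a fixed $\xi>0$, gives
$$
\int f\,(1+\xi f)^a\,d\mu - (1+\xi)^a \leq \xi^a\Big(\int f^\alpha\,d\mu - 1\Big) = a\,\xi^a\,T_\alpha.
$$
Averaging over $\xi = \Xi$, we obtain $\int \varphi(f)\,d\mu - \varphi(1) \leq \alpha\,(L+1)\,\E\,\Xi^a\ T_\alpha$.
Hence, by \eqref{Xi} and \eqref{gen},
$$
C_\alpha \leq \Gamma(\alpha+1)\,\frac{(L+1)\,\Gamma(L-a)}{\Gamma(L)}, \qquad L>a.
$$
For $L=2$, the fraction equals $3\,\Gamma(2-a) \leq 3$. For $L = \sqrt a$, it equals
$$
\frac{1+\sqrt a}{1-\sqrt a}\cdot\frac{\Gamma(1+\sqrt a-a)}{\Gamma(1+\sqrt a)},
$$
which tends to $1$ as $\alpha \rightarrow 1$.
\qed

\vskip3mm
{\bf Proof of Theorem 2.2.} Fix $\ep>0$ and $L>a$. This time we define $F$ through
$$
\kappa(y) = \beta\,\Big[(1+2\ep)\,(L+1)^a\,\big((1+y)^a-1\big) + M\log(1+y)\Big],
$$
with a large constant $M$. The function $s \mapsto \kappa(e^s-1)$ is convex and increasing, so its inverse
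$\log F$ is concave.

Put $\theta = (1+\ep)^{-q}$. We claim that $M = M(\alpha,\ep,L)$ can be chosen so that
\begin{equation}\label{mix}
(L+1)\,y \leq \theta\,\Big(\frac{\kappa(y)}{\beta}\Big)^q + (1-\theta)\,\frac{\kappa(y)}{\beta}, \qquad y \geq 0.
\end{equation}
There is $y_0$, independent of $M$, such that $\kappa(y)/\beta \geq (1+\ep)\,((L+1)y)^a$ for $y \geq y_0$.
For these $y$, the first term on the right of \eqref{mix} is enough. On $[0,y_0]$ the second term is enough,
provided that $(1-\theta)M \geq (L+1)(1+y_0)$.

Insert $y = F(R)-1$ in \eqref{mix}. The last two bounds in \eqref{eta} give $\E\,F(R) \leq 1 + \frac{1-z}{L+1}$,
so the pair is admissible by \eqref{elem}.

Finally, $\kappa(y) \leq (1+3\ep)\,\beta\,(L+1)^a y^a + A'$ with $A' = A'(\alpha,\ep,L)$. Using \eqref{Xi}, we get
$$
\int \varphi(f)\,d\mu \leq (1+3\ep)\,\frac{(L+1)^a\,\Gamma(L-a)}{\Gamma(L)}\ \Gamma(\alpha+1)
\Big(T_\alpha + \frac1a\Big) + A'.
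$$
The fraction involving $L$ tends to $1$ as $L \rightarrow \infty$. Thus, the coefficient of $T_\alpha$ is smaller than $C$
once $\ep$ is small and $L$ is large, and \eqref{gen} yields \eqref{concl}.
\qed

\section{{\bf Three-Point Measures. Proof of Theorem 3.2}}

\noindent
The upper bound follows from Corollary 3.1 and Theorem 2.3. For the lower bound, let $\alpha \geq 4$ and
$n \geq 4$. Let $\mu_0$ assign the masses $\frac1n,\,1-\frac2n,\,\frac1n$ to the points $-1,0,1$ of the real line,
and define $p>1$ by
$$
4^p = (n/2)^a.
$$

\vskip2mm
{\bf One factor.} We show that $\mu_0$ satisfies \eqref{BD} with $K=\alpha$. Let $(X,Y)$ be the monotone coupling
of a measure $\nu$ on $\{-1,0,1\}$ and $\mu_0$. By Pinsker's inequality and $D \leq T_\alpha$,
$$
\E\,|X-Y| = \Big|\nu\{-1\} - \frac1n\Big| + \Big|\nu\{1\} - \frac1n\Big| \leq \int |f-1|\,d\mu_0 \leq \sqrt{2T_\alpha}.
$$
The event $|X-Y|=2$ has probability at most $1/n$. This probability is zero unless $\nu$ gives mass
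greater than $1-\frac1n$ to one of the points $\pm1$. In that case, since $a \geq 3$,
$$
1 + aT_\alpha = \int f^\alpha\,d\mu_0 \geq \frac34\,\Big(\frac{3n}{4}\Big)^a
= \frac34\,\Big(\frac32\Big)^a\,4^p \geq 2 \cdot 4^p,
$$
and so $2^p \leq \sqrt{aT_\alpha}$. In both cases,
$$
W_p^p(\nu,\mu_0) \leq \E\,|X-Y| + 2^p\,\P\{|X-Y|=2\}
\leq \Big(\sqrt2 + \frac{\sqrt a}{4}\Big)\sqrt{T_\alpha} \leq \sqrt{\alpha\,T_\alpha}.
$$

\vskip2mm
{\bf The product.} Let $\mu = \mu_0^{\otimes n}$ and $\nu = \mu_B$, where $B = \{x: x_i=1 \text{ for some } i\}$.
Since $\mu(B) \geq \frac12$, we have $T_\alpha(\nu||\mu) \leq 2^a/a$. The point $(-1,\dots,-1)$ has $\mu$-measure
$n^{-n}$ and lies at distance $2$ from $B$, so $W_p^p(\nu,\mu) \geq n^{-n}\,2^p$. Consequently,
$$
\tau_\alpha \geq \frac{W_p(\nu,\mu)^{2p}}{n\alpha\,T_\alpha(\nu||\mu)}
\geq \frac34\ n^{-2n-1}\,\Big(\frac n4\Big)^{\alpha-1}.
$$
For large $\alpha$, let $n$ be the integer part of $\alpha/\log\alpha$. Then $n^{-2n} \geq e^{-2\alpha}$, and hence
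$$
\tau_\alpha^{1/\alpha} \geq (1+o(1))\,\frac{\alpha}{4e^2\log\alpha}, \qquad \alpha \rightarrow \infty.
$$
As $4e^2<30$, the theorem follows.
\qed

\begin{thebibliography}{E-V-G}

\bibitem[B-Di]{B-Di} Bobkov, S. G.; Ding, Y. Optimal transport and R\'enyi informational divergence.
Electron. Commun. Probab. 20 (2015), no. 4, 1--12.

\bibitem[B-Du]{B-Du} Bobkov, S. G.; Duggal, D. Weighted CKP inequalities involving R\'enyi divergence powers.
arXiv preprint, October 2025.

\bibitem[B-H]{B-H} Bobkov, S. G.; Houdr\'e, C. Weak dimension-free concentration of measure.
Bernoulli 6 (2000), 621--632.

\bibitem[B-V]{B-V} Bolley, F.; Villani, C. Weighted Csisz\'ar-Kullback-Pinsker inequalities and applications to
transportation inequalities. Ann. Fac. Sci. Toulouse Math. (6) 14 (2005), 331--352.

\bibitem[E-V-G]{E-V-G} Esposito, A. R.; Vandenbroucque, A.; Gastpar, M. Distribution-dependent improvements of
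McDiarmid's inequality via R\'enyi divergence. arXiv:2610.17736.

\bibitem[G-L]{G-L} Gozlan, N.; L\'eonard, C. A large deviation approach to some transportation cost inequalities.
Probab. Theory Related Fields 139 (2007), 235--283.

\bibitem[H-S]{H-S} Hofbauer, J.; Sandholm, W. H. On the global convergence of stochastic fictitious play.
Econometrica 70 (2002), 2265--2294.

\bibitem[J]{J} Jourdain, B. Equivalence of the Poincar\'e inequality with a transport-chi-square inequality in
dimension one. Electron. Commun. Probab. 17 (2012), no. 43, 1--12.

\bibitem[K]{K} Kingman, J. F. C. Poisson processes. Oxford University Press, 1993.

\bibitem[La]{La} Lacker, D. Liquidity, risk measures, and concentration of measure.
Math. Oper. Res. 43 (2018), 813--837.

\bibitem[L-E]{L-E} Li, C. T.; El Gamal, A. Strong functional representation lemma and applications to coding theorems.
IEEE Trans. Inform. Theory 64 (2018), 6967--6978.

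\bibitem[Liu]{Liu} Liu, Y. The Poincar\'e inequality and quadratic transportation-variance inequalities.
Electron. J. Probab. 25 (2020), no. 1, 1--16.

\bibitem[Mar]{Mar} Marton, K. Bounding $\bar d$-distance by informational divergence: a method to prove measure
concentration. Ann. Probab. 24 (1996), 857--866.

\bibitem[Mau]{Mau} Maurey, B. Some deviation inequalities. Geom. Funct. Anal. 1 (1991), 188--197.

\bibitem[T1]{T1} Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces.
Publ. Math. IH\'ES 81 (1995), 73--205.

\bibitem[T2]{T2} Talagrand, M. Transportation cost for Gaussian and other product measures.
Geom. Funct. Anal. 6 (1996), 587--600.

\bibitem[V]{V} Villani, C. Topics in optimal transportation. Graduate Studies in Mathematics 58,
Amer. Math. Soc., 2003.

\end{thebibliography}

\end{document}
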